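\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}_+}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\Supp}{\mathtt{S}}
\newcommand{\N}{\mathtt{N}}
\newcommand{\Proj}{\mathtt{Proj}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\SOSS}{\mathit{SOSS}}

\title{One Identity for Splitting SOS Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Xia introduced convex cover polynomials and split polynomials, and
proved that a polynomial of either type is SOS (a sum of squares of
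polynomials) exactly when certain sub-polynomials are SOS. We give a simpler,
self-contained proof. In both cases, the exponents kept in a sub-polynomial are
selected by a $0/1$ function $\chi$ with
$\chi(\beta+\gamma)=\chi(2\beta)\chi(2\gamma)$, so truncating a square gives a
square. The same condition shortens the proof that convex cover polynomials are
split, and gives a simple procedure that misses no splitting.
\end{abstract}

\section{Introduction}\label{sec:intro}

The study of SOS decompositions goes back to Hilbert. Today they are usually
computed by semi-definite programming (SDP), with an unknown Gram matrix indexed
by the monomials allowed in the squares \cite{CLR,Parrilo}. This matrix is often
large, so one tries to exploit the sparsity of the input. For methods that
discard monomials, see \cite{Rez78,KKW}.

Dai and Xia \cite{DX} divide the polynomial itself. Their main theorem
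\cite[Theorem~4]{DX} says that a split polynomial $p=p_1+\dots+p_u$ is SOS if
and only if every $p_i$ is SOS. They obtain the same conclusion for convex cover
polynomials by a separate argument. Both proofs write each squared polynomial as
$h'+h''$, expand, and compare the supports of the resulting pieces. The first is
prepared by a lemma on coefficients, and the second by three lemmas on supports
and hyperplanes together with a theorem of Reznick. A fifth lemma serves to
compare the two classes.

The closest later work multiplies the Gram matrix entrywise by a $0/1$ mask.
Permenter and Parrilo \cite{PP} use masks that preserve both positive
semi-definiteness and the linear constraints of the SDP, and their method covers
split polynomials (see \cite[Section~2.3]{LX}). Wang, Magron and Lasserre
\cite[Theorem~3.3]{WML} argue similarly. On this route one passes to Gram
matrices, checks the two properties of the mask, and must then still identify
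the blocks with the $p_i$. Li and Xia \cite{LX} place split polynomials in a
larger class, relying for this on the proof in \cite{DX}.

In this paper we derive the decomposition theorems for both classes from a
one-line identity (Lemma~\ref{lem:id}). Its hypothesis is that a set contains a
midpoint exactly when it contains both endpoints. For convex cover polynomials
this is the defining property of a face. For split polynomials, each of the two
implications is a clause of the definitions. There are no cross terms, support
comparisons or Gram matrices, and no outside result on SOS is used. The squares
we obtain are the truncated squares of \cite{DX}, and in the language of
\cite{PP} our mask has rank one. What we contribute is the common condition and
the shorter proofs it gives.

Section~\ref{sec:pre} fixes notation and proves the identity.
Section~\ref{sec:cover} applies it to convex cover polynomials.
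Section~\ref{sec:split} proves the main theorem, using Section~\ref{sec:pre}
only, and then compares the two classes. Section~\ref{sec:alg} gives an
algorithmic consequence. Theorems 1--5 are numbered as in \cite{DX}.

\section{Preliminary}\label{sec:pre}

Polynomials have real coefficients and variables $\xx=(x_1,\dots,x_n)$, and
$\ZZ$ is the set of non-negative integers. For $p=\sum c_\alpha\xx^\alpha$ and
$A\subseteq\RR^n$, put
\[
\Supp(p)=\{\alpha\mid c_\alpha\ne0\},\qquad
\Proj(p,A)=\sum_{\alpha\in\Supp(p)\cap A}c_\alpha\xx^\alpha .
\]
For $\Q\subseteq\ZZ^n$, let $\Q+\Q=\{\beta+\gamma\mid\beta,\gamma\in\Q\}$. As in
\cite{DX}, the relation $\SOSS(p,\Q)$ means that if $p$ is SOS, then
$p=\sum_jh_j^2$ for some $h_j$ with $\Supp(h_j)\subseteq\Q$.

\begin{definition}
A set $A\subseteq\RR^n$ is a \emph{$\Q$-face} if, for all $\beta,\gamma\in\Q$,
\begin{equation}\label{eq:face}
\beta+\gamma\in A\iff 2\beta\in A\ \text{ and }\ 2\gamma\in A .
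\end{equation}
\end{definition}

\begin{lemma}\label{lem:id}
If $A$ is a $\Q$-face and $p=\sum_jh_j^2$ with $\Supp(h_j)\subseteq\Q$, then
$\Proj(p,A)=\sum_j\Proj(h_j,\frac12A)^2$.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator function of $A$. Then (\ref{eq:face}) reads
$\chi(\beta+\gamma)=\chi(2\beta)\chi(2\gamma)$. So for
$h=\sum_{\beta\in\Q}b_\beta\xx^\beta$,
\[
\Proj(h^2,A)
=\sum_{\beta,\gamma\in\Q}\chi(\beta+\gamma)\,b_\beta b_\gamma\,\xx^{\beta+\gamma}
=\Big(\sum_{\beta\in\Q}\chi(2\beta)\,b_\beta\,\xx^\beta\Big)^2 .
\]
Take $h=h_j$ and sum over $j$.
\end{proof}

\section{Convex cover polynomial}\label{sec:cover}

\subsection{Newton polytope}

The Newton polytope of $p\neq0$ is $\N(p)=\conv(\Supp(p))$. Faces are taken to
be nonempty and proper. A face $F$ is the zero set in $\N(p)$ of an affine
function that is non-negative on $\N(p)$, so it contains the midpoint of two
points of $\N(p)$ exactly when it contains both. Since $\beta+\gamma$ is the
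midpoint of $2\beta$ and $2\gamma$,
\begin{equation}\label{eq:geom}
\Q+\Q\subseteq\N(p)\ \Longrightarrow\
\text{every face of $\N(p)$ is a $\Q$-face.}
\end{equation}

\subsection{Convex cover polynomial}

\begin{theorem}\label{thm:face}
Let $F$ be a face of $\N(p)$. If $p$ is SOS, so is $\Proj(p,F)$.
\end{theorem}

\begin{proof}
Write $p=\sum_jh_j^2$ and put $\Q=\bigcup_j\Supp(h_j)$. If $\beta$ is a vertex
of $\conv(\Q)$, then $\beta+\beta$ is the only way to write $2\beta$ as a sum of
two points of $\Q$. The coefficient of $\xx^{2\beta}$ in $p$ is then the sum of
the squared coefficients of $\xx^\beta$ in the $h_j$, which is positive. Hence
$\Q+\Q\subseteq2\conv(\Q)\subseteq\N(p)$. Apply (\ref{eq:geom}) and
Lemma~\ref{lem:id}.
\end{proof}

The inclusion $2\conv(\Q)\subseteq\N(p)$ reproved here is due to Reznick
\cite{Rez78}. It shows that $\Q^0=\frac12\N(p)\cap\ZZ^n$ always satisfies
$\SOSS(p,\Q^0)$.

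\begin{definition}[\cite{DX}]
We call $p$ a \emph{convex cover polynomial} with respect to pairwise disjoint
faces $F_1,\dots,F_u$ of $\N(p)$ if these faces cover $\Supp(p)$.
\end{definition}

\begin{theorem}\label{thm:cover}
A convex cover polynomial $p$ with respect to $F_1,\dots,F_u$ is SOS if and only
if every $\Proj(p,F_i)$ is SOS.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:face} in one direction and $p=\sum_i\Proj(p,F_i)$ in the
other.
\end{proof}

\section{Split polynomial}\label{sec:split}

We recall the definitions of \cite{DX} and then prove the main theorem
(Theorem~\ref{thm:split}). Fix $p$ and $\Q$ with $\SOSS(p,\Q)$.

\begin{definition}[\cite{DX}]\label{def:psi}
Let $\V$ be the set of $\beta\in\Q$ such that $2\beta$ is not a sum of two
distinct points of $\Q$. The sets $\psi(\alpha)\subseteq\V$ are given by
$\psi(2\beta)=\{\beta\}$ for $\beta\in\V$, and
\begin{equation}\label{eq:psi}
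\psi(\alpha)=
\bigcup_{\substack{\beta,\gamma\in\Q,\ \beta\ne\gamma\\ \beta+\gamma=\alpha}}
\big(\psi(2\beta)\cup\psi(2\gamma)\big)\qquad\text{for }\alpha\notin2\V .
\end{equation}
In particular $\psi(\alpha)=\emptyset$ outside $\Q+\Q$. For $T\subseteq\V$, put
$\sigma(T)=\{\beta\in\Q\mid\psi(2\beta)\subseteq T\}$.
\end{definition}

The recursion can be circular, as it is for $\Q=\{0,1,2,3\}$. The intended
$\psi$ is its least solution (compare \cite[Definition~4]{LX}), but the next two
proofs work for every solution. We write
\[
A_T=\{\alpha\mid\psi(\alpha)\subseteq T\},\qquad p_T=\Proj(p,A_T).
\]

\begin{theorem}\label{thm:nec}
Let $T\subseteq\V$ satisfy
\begin{equation}\label{eq:T}
\psi(\beta+\gamma)\subseteq T\quad\text{for all }\beta,\gamma\in\sigma(T).
\end{equation}
If $p$ is SOS, so is $p_T$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:id}, it suffices to check (\ref{eq:face}) for $A=A_T$. This is
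trivial if $\beta=\gamma$. If $\beta\ne\gamma$, then $\beta+\gamma\notin2\V$, so
``$\Rightarrow$'' holds by (\ref{eq:psi}), while ``$\Leftarrow$'' is
(\ref{eq:T}).
\end{proof}

\begin{definition}[\cite{DX}]\label{def:split}
Let $\Q$ be finite. We call $p$ a \emph{split polynomial} with respect to
pairwise disjoint nonempty sets $T_1,\dots,T_u\subseteq\V$ if each $T_i$
satisfies (\ref{eq:T}) and each $\alpha\in\Supp(p)$ has
$\psi(\alpha)\subseteq T_i$ for exactly one $i$.
\end{definition}

\begin{theorem}\label{thm:split}
A split polynomial $p$ with respect to $T_1,\dots,T_u$ is SOS if and only if
every $p_{T_i}$ is SOS.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:nec} in one direction and $p=\sum_ip_{T_i}$ in the other.
\end{proof}

\begin{example}\label{ex:motzkin}
For the Motzkin polynomial $p=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1$, take
$\Q=\Q^0=\{(0,0),(1,1),(2,1),(1,2)\}$. The ten unordered pairs from $\Q$
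(repetition allowed) have distinct sums. So $\V=\Q$, and $p$ is split with
respect to the four singletons. One of the parts is $-3x_1^2x_2^2$, so $p$ is
not SOS.
\end{example}

It remains to compare the two classes. Here we use the least solution $\psi$.
Explicitly, $\psi(\alpha)$ consists of those $\delta\in\V$ for which $2\delta$
can be reached from $\alpha$ by zero or more steps $\beta+\gamma\to2\beta$, with
$\beta\ne\gamma$ in $\Q$. The vertex argument below is familiar from Reznick's
mediated sets \cite{Rez89}; see also \cite[Lemma~18]{LX}.

\begin{theorem}\label{thm:compare}
Let $p$ be a convex cover polynomial with respect to $F_1,\dots,F_u$, and
suppose $\Supp(p)\subseteq\Q+\Q\subseteq\N(p)$. Then $p$ is split with respect
to the sets $T_i=\V\cap\frac12F_i$, and $p_{T_i}=\Proj(p,F_i)$. A split
polynomial need not be a convex cover polynomial.
\end{theorem}

\begin{proof}
The set $\Q$ is finite, and $F_i$ is a $\Q$-face by (\ref{eq:geom}). Put
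$R_i=A_{T_i}\cap(\Q+\Q)$. We claim that
\[
R_i=F_i\cap(\Q+\Q).
\]
A step $\beta+\gamma\to2\beta$ never leaves a $\Q$-face, which gives
``$\supseteq$''. Conversely, by (\ref{eq:psi}), a point of $R_i$ outside $2\V$
is the midpoint of two distinct points of $R_i$. So all vertices of $\conv(R_i)$
lie in $R_i\cap2\V=2T_i$, and $R_i\subseteq\conv(2T_i)\subseteq F_i$.

By the claim, $A_{T_i}$ is a $\Q$-face, so $T_i$ satisfies (\ref{eq:T}). The
claim also shows that each point of $\Supp(p)$ lies in exactly one $A_{T_i}$,
and that $p_{T_i}=\Proj(p,F_i)$. The $T_i$ are disjoint because the $F_i$ are.
They are nonempty because
$\emptyset\ne F_i\cap\Supp(p)\subseteq R_i\subseteq\conv(2T_i)$.

Finally, the split polynomial of Example~\ref{ex:motzkin} has the exponent
$(2,2)$, which lies on no face of its Newton polytope.
\end{proof}

\begin{remark}
Nothing in \cite[Theorem~5]{DX} is lost by stating the two inclusions. The
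second is assumed in the proof given there, and $\Q^0$ always satisfies it. The
first is forced by Definition~\ref{def:split} whenever $u\ge2$, because $\psi$
is empty outside $\Q+\Q$. If it fails, then $p$ is not SOS, and $p$ is split
only in the trivial way: $u=1$, $T_1=\V$ meets the definition for every $p$ once
$\Q$ is finite and nonempty.
\end{remark}

\section{Algorithm}\label{sec:alg}

To avoid searching all subsets of $\V$, Algorithm~2 of \cite{DX} tries only the
sets $\psi(\alpha)$ with $\alpha\in\Supp(p)$, and its authors note that it may
miss splittings. With $\Q$-faces one can dispense with $\psi$ and miss none. A
more general polynomial-time reduction is already given in \cite{PP}; the
interest of the procedure below is its simplicity.

Let $\Q$ be finite, with $\SOSS(p,\Q)$ and $\Supp(p)\subseteq\Q+\Q$. Every
$P\subseteq\Q+\Q$ lies in a least $\Q$-face $\overline P$, obtained by adding
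the points that the two implications of (\ref{eq:face}) demand until none is
missing. Call a partition of $\Supp(p)$ \emph{facial} if each part is the
intersection of $\Supp(p)$ with a $\Q$-face. By the proof of
Theorem~\ref{thm:nec}, every splitting relative to $\Q$ gives a facial
partition.

\medskip\noindent\textbf{Algorithm 1.}
Start with the partition of $\Supp(p)$ into singletons. While there are distinct
parts $P,P'$ with $\overline P\cap P'\ne\emptyset$, merge them.

\begin{proposition}
Algorithm 1 runs in time polynomial in the size of $\Q$ and returns a facial
partition that refines every facial partition. The polynomial $p$ is SOS if and
only if $\Proj(p,P)$ is SOS for every returned part $P$.
\end{proposition}

\begin{proof}
There are at most $\#(\Q)^2$ parts and merges, and each closure adds at most
$\#(\Q)^2$ points. At the end $\overline P\cap\Supp(p)=P$ for every part. So the
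output is facial, and Lemma~\ref{lem:id} gives the last assertion.

Now fix a facial partition, and suppose that the current partition refines it,
as it does at the start. Let $P,P'$ be the next parts merged, and let
$A\cap\Supp(p)$ be the part of the fixed partition containing $P$, where $A$ is
a $\Q$-face. Then $\overline P\subseteq A$, so $P'$ meets this part and
therefore lies in it. Thus the merged partition is still a refinement.
\end{proof}

\end{document}
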